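\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Hidden symmetry \& a model deep network]{Hidden symmetry \& spurious minima for a model deep neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the student-teacher problem for networks with $L\ge2$ hidden layers of width $k$ and leaky ReLU activation $t+\eps|t|$. When $\eps=0$ the network is linear and has no spurious minima. Blowing up the loss at $\eps=0$ exposes a symmetry that the network does not have: the hidden layers can be permuted. For a generic teacher with $k\ge3$ and small $\eps>0$, each of the $L!-1$ wrong orders gives a spurious minimum.

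The main results are uniform in $k$, for random orthogonal teachers with $k$ outputs. With two hidden layers, the unconstrained loss has a valley whose floor is of order $\eps^4k$ and whose walls have height at least of order $\eps^2k$. Thus its relative error does not decay with the width. At every depth, the loss with a suitable weight decay has $L!-1$ spurious minima of this size. They persist for students of width up to $(2-\eta)k$, for any fixed $\eta>0$, and the walls collapse at width $2k$.
\end{abstract}

\maketitle

\section{Introduction}

Two pieces of theory are often quoted to explain why gradient methods succeed on deep networks. Deep \emph{linear} networks have no spurious (that is, non-global) local minima \cite{Kaw,LK}. And spin glass models suggest that the local minima of a large nonlinear network are almost as good as the global one \cite{Ch}. The student-teacher problem is a natural place to test both ideas, since it has no label noise, sampling error or approximation error.

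Much is known when there is one hidden layer. Safran \& Shamir \cite{SS} certified spurious minima for orthonormal ReLU teachers with $6\le k\le20$ neurons. Arjevani \& Field \cite{AF} gave power series in $1/\sqrt k$ for three families of such minima. Along each family the loss stays bounded, while the variance of the teacher grows like $k$. Later work includes \cite{AF2,AF3,HLS,Zim}. In \cite{AF} the minima are also followed, through the leaky ReLU activations, back to the linear network, and it is proposed that this singular family of problems should be desingularized. Less is known about minima that are caused by depth. The constructions we know of for deep or nearly linear nets use a finite sample \cite{YSJ}, an embedded smaller network \cite{PS}, or the zero network in the presence of weight decay \cite{ZLM}.

In this work we apply the proposal of \cite{AF} to deep nets, and find spurious minima of a different kind. The student has learned the features of the teacher, but has stacked the layers in the wrong order. More specifically,
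\begin{itemize}
\item[---] The desingularized objective is invariant under the group $S_L$ of permutations of the layers. This symmetry is broken at the next order, which creates $L!-1$ spurious minima for every generic teacher. The same mechanism operates in residual ReLU nets.
\item[---] In the nearly linear limit, gradient flow has no preference for the correct order.
\item[---] For wide random teachers and a fixed leaky slope close to $1$, a wrong order costs a fixed fraction of the variance of the teacher. The barrier around it is also proportional to the width.
\item[---] Among students of nearly minimal norm, the barrier survives over-specification by any factor less than $2$, and this factor is sharp.
\end{itemize}
We first describe the model and then state the results.

\subsection{Deep nets and the leaky activation}
For $\eps\in[0,1)$, let $\sigma_\eps(t)=t+\eps|t|$. Up to the factor $1+\eps$, this is the leaky ReLU $\max\{t,(1-\lambda)t\}$ of \cite{AF}, with $\lambda=2\eps/(1+\eps)$. Leaky slopes that approach $1$ with the depth are used to train deep nets without skip connections \cite{ZBM}.

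A net with $k$ inputs, $m$ outputs and $L$ hidden layers of width $n\ge k$ has weight matrices $\WW=(W_1,\dots,W_{L+1})$ and computes
\[
f_\WW(x)=W_{L+1}\,\sigma_\eps\big(W_L\cdots\sigma_\eps(W_1x)\big).
\]
Set $\|\WW\|^2=\sum\|W_\ell\|^2$, using Frobenius norms. The map $f_\WW$ is unchanged by the group $\Gamma$ generated by permutations of the neurons within a layer and by positive rescalings of neurons. We write
\[
U_\ell=W_\ell\cdots W_1,\qquad M=W_{L+1}\cdots W_1 .
\]

\subsection{Student-teacher model and reordered targets}
The teacher, or \emph{target}, is a net of width $k$ whose first $L$ weight matrices are invertible. We specify it by its partial products, $\VV=(V_1,\dots,V_L;B)$. Its weight matrices are thus $V_1,V_2V_1^{-1},\dots,BV_L^{-1}$. The objective function is
\[
\F(\WW)=\F_\eps(\WW)=\tfrac12\,\E\|f_\WW(x)-f_\VV(x)\|^2 ,
\]
where $x$ is standard Gaussian unless stated otherwise. For $\pi\in S_L$, define the \emph{reordered target}
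\[
\VV^\pi=(V_{\pi(1)},\dots,V_{\pi(L)};B).
\]
It is the partial products that are permuted, not the weight matrices. If $n>k$ we pad $\VV^\pi$ with zeros. The identity of $S_L$ is denoted by $e$.

The target is \emph{generic} if
\begin{enumerate}
\item[(G1)] any three of the $Lk$ rows of $V_1,\dots,V_L$ are linearly independent;
\item[(G2)] no entry of $V_iV_j^{-1}$ is zero, for $i\ne j$;
\item[(G3)] no column of any $BV_j^{-1}$ is zero.
\end{enumerate}
For $k\ge3$, generic targets form an open set of full measure. A \emph{Haar target} has $m=k$ and independent Haar orthogonal weight matrices. Equivalently, $V_1,\dots,V_L,B$ are independent and Haar orthogonal. A Haar target with $k\ge3$ is almost surely generic. It has $\|\VV^\pi\|^2=(L+1)k$, and the total variance of $f_\VV$ is of order $k$.

\subsection{Outline of paper and main results}
Section~\ref{sec:prelim} contains notation and two elementary lemmas. The rest of the paper has two parts.

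\subsubsection{Sections~\ref{sec:desing} and \ref{sec:flow}: fixed width}
We construct the desingularization and deduce the following.

\begin{thm}\label{thm:fixed}
Let $L\ge2$, $n=k\ge3$, $m\ge1$, and let $\VV$ be generic. Let $x$ have any distribution with a positive density and finite second moment. There exist $c,C>0$ such that, for all small $\eps>0$ and all $\pi\in S_L$, $\F_\eps$ has a local minimum $\WW^\pi(\eps)$, with $\WW^\pi(\eps)\to\VV^\pi$ as $\eps\to0$. These minima lie on distinct $\Gamma$-orbits, and
\[
c\eps^4\le\F_\eps(\WW^\pi(\eps))\le C\eps^4,\qquad\pi\ne e .
\]
\end{thm}

Proposition~\ref{prop:res} is the version for residual ReLU nets. Theorem~\ref{thm:flow} concerns gradient flow from a random initialization, with a Haar target. Given that the limiting flow fits the target to first order in $\eps$, each order is selected with probability $1/L!$.

\subsubsection{Sections~\ref{sec:asym}--\ref{sec:deep}: large width}
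In Theorem~\ref{thm:fixed} the range of $\eps$ depends on the target, and so on $k$. Our main results remove this dependence. The first places no restriction on the weights of the student.

\begin{thm}\label{thm:two}
Let $L=2$ and $\pi=(12)$. There are absolute constants $c,C,\eps_0>0$ such that a Haar target has the following properties with probability tending to $1$ as $k\to\infty$. For all $0<\eps\le\eps_0$ and $k\le n\le(1+c)k$:
\begin{enumerate}
\item $\F(\VV^\pi)\le C\eps^4k<c\eps^2k$.
\item $\F\ge c\eps^4k$ on the whole connected component of $\{\F<c\eps^2k\}$ that contains $\VV^\pi$.
\item For every $0<\gamma<c\eps^4/3$, this component contains a spurious minimum of $\F+\gamma\|\WW\|^2$.
\end{enumerate}
\end{thm}

Thus $\F$ has a spurious valley, in the sense of \cite{VBB}, whose floor and walls are both proportional to $k$. The second result covers every depth.

\begin{thm}\label{thm:deep}
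Fix $L\ge2$ and $\eta\in(0,1)$. There exist $c,C,\Lambda_0>0$, and for each $\Lambda\ge\Lambda_0$ an $\eps_0>0$, such that a Haar target has the following properties with probability tending to $1$ as $k\to\infty$. For all $0<\eps\le\eps_0$:
\begin{enumerate}
\item If $k\le n\le(2-\eta)k$, the set
\[
\mathcal S=\{\WW\mid\F(\WW)\le c\eps^2k,\ \|\WW\|^2\le(L+1+c)k\}
\]
is a disjoint union of $L!$ compact sets $\mathcal S_\pi\ni\VV^\pi$, and
\[
c\eps^4k\le\min_{\mathcal S_\pi}\F\le C\eps^4k,\qquad\pi\ne e .
\]
\item For the same $n$, the unconstrained objective $\F+\Lambda\eps^4\|\WW\|^2$ has a local minimum in each $\mathcal S_\pi$. It is spurious if $\pi\ne e$.
\item If $n\ge2k$, each $\VV^\pi$ is joined to $\VV$ by a path along which $\|\WW\|^2=(L+1)k$ and $\F\le C\eps^4k$.
\end{enumerate}
\end{thm}

We use no formula for $\F$ and no Hessian estimate. Instead, small loss forces the Jacobians of student and target to be close, apart from an error of small rank. We then derive exact identities for the Jacobian of the student, by resampling the input subject to constraints on its activation pattern. The Jacobian of the target can satisfy these identities only if the order is correct.

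\section{Preliminaries}\label{sec:prelim}
\subsection{Notation \& conventions}
Rows of matrices are regarded as linear functionals, and $v\in V$ means that $v$ is a row of $V$. Euclidean and Frobenius norms are written $\|\cdot\|$, the operator norm $\|\cdot\|_\op$, and the trace norm $\|\cdot\|_1$. The maps $|\cdot|$, $[\,\cdot\,]_+$ and $\sgn$ act on each entry, with $\sgn(0)=1$.

The \emph{gate} of a neuron at $x$ is the sign of its pre-activation. Let $S_\ell(x)$ be the diagonal matrix of gates in layer $\ell$. Then $f_\WW(x)=J(x)x$, where
\begin{equation}\label{eq:jac}
J(x)=W_{L+1}(I+\eps S_L(x))W_L\cdots(I+\eps S_1(x))W_1 .
\end{equation}

\subsection{Two lemmas}
\begin{lemma}\label{lem:near}
Let $g_1,\dots,g_L:\R^k\to\R^k$ be $K$-Lipschitz and vanish at $0$, and let $K\eps\le1$. Put $y_0=x$ and $y_\ell=y_{\ell-1}+\eps g_\ell(y_{\ell-1})$. Then
\[
\|y_\ell-x\|\le2^LK\eps\|x\|,\qquad\Big\|y_L-x-\eps\sum_\ell g_\ell(x)\Big\|\le L2^LK^2\eps^2\|x\| .
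\]
\end{lemma}
\begin{proof}
By induction $\|y_\ell-x\|\le((1+K\eps)^\ell-1)\|x\|$. Now use $y_L-x=\eps\sum g_\ell(y_{\ell-1})$.
\end{proof}

Let $X$ be a random variable and $\Theta(X)$ a statistic with finitely many values. We say that $X'$ is obtained by \emph{resampling $X$ given $\Theta$} if $X$ and $X'$ are independent and identically distributed conditionally on $\Theta(X)$. Then $X'$ has the same law as $X$, and $\Theta(X')=\Theta(X)$.

\begin{lemma}\label{lem:resample}
If $\Theta$ takes at most $K$ values, then for every measurable set $\mathcal E$,
\[
\PP\big((X,X')\in\mathcal E\big)\le K\sup_{x'}\PP\big((X,x')\in\mathcal E\big).
\]
\end{lemma}
\begin{proof}
Let $\nu_\theta$ be the restriction of the law of $X$ to $\{\Theta=\theta\}$, with total mass $p_\theta$. The law of $(X,X')$ is $\sum_{p_\theta>0}p_\theta^{-1}\nu_\theta\otimes\nu_\theta$. Each term gives $\mathcal E$ a mass no larger than the supremum.
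\end{proof}

\section{Desingularization and hidden symmetry}\label{sec:desing}
Throughout this section we make the assumptions of Theorem~\ref{thm:fixed}.

\subsection{Blowing up the linear net}
Let $\Omega$ be the open set where $W_1,\dots,W_L$ are invertible. On $\Omega$ we use the coordinates $(U_1,\dots,U_L;M)$. (The rows of the $U_\ell$ are the linear limit of the entangled weights of \cite{FFKR}.) For $u\in U$, let $a_u$ be the corresponding column of $U^{-1}$, and set
\[
g_U(x)=U^{-1}|Ux|=\sum_{u\in U}a_u|ux| .
\]
If the output of layer $\ell$ is written as $U_\ell y_\ell$, then $y_\ell=y_{\ell-1}+\eps g_{U_\ell}(y_{\ell-1})$. Hence
\begin{equation}\label{eq:comp}
f_\WW=M\circ(I+\eps g_{U_L})\circ\cdots\circ(I+\eps g_{U_1}).
\end{equation}
The group $\Gamma$ permutes and rescales the rows of each $U_\ell$, and fixes $M$. By Lemma~\ref{lem:near}, uniformly on compact subsets of $\Omega$,
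\begin{equation}\label{eq:first}
f_\WW(x)=Mx+\eps h_\WW(x)+O(\eps^2\|x\|),\qquad h_\WW=M\sum_\ell g_{U_\ell}.
\end{equation}

The zero set of $\F_0$ is $\Sigma_0=\{M=B\}$. We blow it up by writing $M=B+\eps N$. Then $\eps^{-2}\F_\eps$ extends continuously to $\eps=0$. Minimizing the extension over $N$ gives
\[
G(U_1,\dots,U_L)=\min_N\tfrac12\,\E\Big\|Nx+B\sum_\ell\big(g_{U_\ell}(x)-g_{V_\ell}(x)\big)\Big\|^2 .
\]
This is the objective of a \emph{shallow} net with $Lk$ neurons. It is continuous, and it is invariant under permutations of $U_1,\dots,U_L$. By \eqref{eq:first}, on compact subsets of $\Omega$,
\begin{equation}\label{eq:low}
\F_\eps\le\eps^2\quad\Longrightarrow\quad\|M-B\|=O(\eps)\ \text{ and }\ \F_\eps\ge\eps^2\big(G-O(\eps)\big).
\end{equation}

\begin{lemma}\label{lem:zero}
If $G=0$, the $Lk$ rows of the $U_\ell$ are non-zero multiples of the $Lk$ rows of the $V_j$, in some order. If $B$ is invertible, the zero set of $G$ in $\Sigma_0$ is $\bigcup_\pi\Gamma\VV^\pi$.
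\end{lemma}
\begin{proof}
By (G1) and (G3), $B\sum g_{V_j}$ has a kink along each of $Lk$ distinct hyperplanes. If $G=0$, then $B\sum g_{U_\ell}$ has the same kinks. So the rows are in bijection, with $u=t_vv$ and $|t_v|Ba_u=Ba_v$.

If $B$ is invertible, then $a_u=a_v/|t_v|$, and $ua_u=1$ gives $t_v>0$. Distinct rows $u,u'$ of one $U_\ell$ satisfy $ua_{u'}=0$. By (G2) they come from the same $V_j$.
\end{proof}

\subsection{Minima near the reordered targets}
For small $r>0$, let $\N_\pi$ be the set of nets such that $\|M-B\|<r$ and, for each $\ell$, the normalized rows of $U_\ell$ are at distance less than $r$ from the corresponding normalized rows of $V_{\pi(\ell)}$. The sets $\Gamma\N_\pi$ are disjoint.

By (G3), $\|u\|\,\|Ma_u\|$ is bounded below on $\N_\pi$. Since $Ma_u$ is a column of $W_{L+1}\cdots W_{\ell+1}$, no row $u$ vanishes on the closure of $\N_\pi$. So this closure lies in $\Omega$, and is compact modulo rescaling.

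\begin{prop}\label{prop:wells}
If $r$ is small, there exist $\beta,c,C>0$ such that, for all small $\eps>0$:
\begin{enumerate}
\item $\F_\eps(\VV^\pi)\le C\eps^4$;
\item $\F_\eps\ge\beta\eps^2$ on $\partial\N_\pi$;
\item $\F_\eps\ge c\eps^4$ on $\N_\pi$, if $\pi\ne e$.
\end{enumerate}
\end{prop}
\begin{proof}
Statement (1) follows from \eqref{eq:first}, as $h_{\VV^\pi}=h_\VV$. On $\partial\N_\pi$, either $\|M-B\|=r$ or some normalized row is at distance exactly $r$. In the second case $G$ is bounded below by a positive constant, by Lemma~\ref{lem:zero} and compactness. So (2) follows from \eqref{eq:low}.

For (3), choose $i<j$ such that $V_j$ precedes $V_i$ in $\VV^\pi$, and rows $v\in V_i$, $v'\in V_j$. By (G1), there is a point at which $v$ and $v'$ vanish and no other row does. Near it choose four small closed balls, one for each value $(s,s')$ of the signs of $(vx,v'x)$, which meet none of the $Lk$ hyperplanes.

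For small $r$ and $\eps$, the gates of both nets on each ball are the signs of the corresponding rows of the $V$'s. Hence $f_\WW-f_\VV$ is linear on each ball, with matrix $H_{ss'}$ say, and $\F_\eps\ge c_1\sum\|H_{ss'}\|^2$ for a constant $c_1>0$.

By \eqref{eq:comp}, the matrix of $f_\WW$ is $M$ times the ordered product of the factors $I+\eps\sum_{u\in U_\ell}s_ua_uu$, where $s_u$ is the gate of $u$. The sum $\frac14\sum ss'H_{ss'}$ picks out the coefficient of $ss'$, which is
\[
\eps^2\big[Ba_v(va_{v'})v'-Ba_{v'}(v'a_v)v+O(r+\eps)\big].
\]
By (G2) and (G3) the two rank one matrices are non-zero, and by (G1) they are different. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Minimize $\F_\eps$ on the closure of $\N_\pi$. By (1) and (2), the minimum is attained in $\N_\pi$, and (1) and (3) bound its value. Rescale the minimizer so that the rows of the $U_\ell$ have the same norms as in $\VV^\pi$. By \eqref{eq:low} and Lemma~\ref{lem:zero}, it converges to $\VV^\pi$.
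\end{proof}

\subsection{Residual ReLU nets}
Consider compositions of $L\ge2$ blocks $y\mapsto y+\sum b[uy]_+$ on $\R^k$, $k\ge3$, each with $p$ neurons $(b,u)$. Let the target have neurons $(\eps a_\nu,v_\nu)$, $1\le\nu\le Lp$. Assume that any three or fewer of the $v_\nu$ are linearly independent, and that $v_\nu a_{\nu'}\ne0$ for $\nu\ne\nu'$.

\begin{prop}\label{prop:res}
For small $\eps>0$, the squared loss has a local minimum near each of the $(Lp)!/(p!)^L$ assignments of the target neurons to the blocks. All but one of these minima are spurious.
\end{prop}
\begin{proof}
Write $b=\eps\tilde b$. By Lemma~\ref{lem:near}, $\eps^{-2}\F$ converges locally uniformly to $\frac12\E\|\sum\tilde b[ux]_+-\sum a_\nu[v_\nu x]_+\|^2$. Comparing kinks shows that each assignment is an isolated zero of this function, modulo rescaling. This gives the local minima.

Apply the four ball argument to the neurons $\nu,\nu'$. The coefficient of $\eps^2ss'$ in the Jacobian tends to $a_{\nu'}(v_{\nu'}a_\nu)v_\nu$, to $0$, or to $a_\nu(v_\nu a_{\nu'})v_{\nu'}$, according as the block of $\nu$ precedes, equals or follows that of $\nu'$. These matrices are distinct, and two different assignments disagree on some pair.
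\end{proof}

\section{Selection of the order by gradient flow}\label{sec:flow}
Let $n=k\ge3$, let $x$ be Gaussian, and let $\VV$ be a Haar target. Then $\Sigma_0$ is a closed submanifold contained in $\Omega$, and the derivative $DM$ of $\WW\mapsto M$ is onto along $\Sigma_0$. Since $h_\WW$ is even, $G$ agrees on $\Sigma_0$ with
\[
\widetilde G(\WW)=\tfrac12\,\E\|h_\WW-h_\VV\|^2 .
\]
This function is $C^2$ on $\Omega$, because $\E|ux||u'x|$ is $C^2$ in $u,u'\ne0$ (see \cite[\S4]{AF} and \cite[Lemma 1]{SYS}).

Let the initialization $\WW^0$ be independent of $\VV$, with a positive density. Suppose that the gradient flow of $\F_0$ from $\WW^0$ converges to a point $Z(0)\in\Sigma_0$. Let $Z(s)$ be the gradient flow of $G$ on $\Sigma_0$ from that point, for the induced metric. Denote by $\mathcal B$ the event that $Z$ is defined and converges to a zero of $G$. By Lemma~\ref{lem:zero}, $\mathcal B$ is almost surely the disjoint union of the events $\mathcal B_\pi=\{\lim Z\in\Gamma\VV^\pi\}$.

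\begin{thm}\label{thm:flow}
We have $\PP(\mathcal B)>0$ and $\PP(\mathcal B_\pi\mid\mathcal B)=1/L!$ for every $\pi$. Almost surely on $\mathcal B_\pi$, if $\eps>0$ is small enough, every gradient descent trajectory of $\F_\eps$ from $\WW^0$ eventually stays in $\Gamma\N_\pi$. If $\pi\ne e$, its loss does not tend to zero.
\end{thm}

Outside $\Omega$, trajectories are defined using the Clarke subdifferential. The reduction to a slow flow on a manifold of minima is a standard idea (cf.\ \cite{Kat}).

\begin{proof}
Replacing $\VV$ by $\VV^\pi$ changes neither $\F_0$, nor $G$, nor the law of the target. So the $\mathcal B_\pi$ are equally likely.

The derivative of $h_\WW$ along $\Sigma_0$ at $\VV$ is $B\sum_v(\dot a_v|vx|+a_v\sgn(vx)\,\dot vx)$. If it vanishes, it has no jump across $vx=0$, so each $\dot v$ is a multiple of $v$. Thus $\Gamma\VV$ is a normally non-degenerate manifold of minima of $G$ on $\Sigma_0$, just as $\Sigma_0$ is for $\F_0$. Hence $\mathcal B$ occurs whenever $\WW^0$ is close to $\VV$, and $\PP(\mathcal B)>0$.

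Now fix a point of $\mathcal B_\pi$ with $\VV$ generic. Write $f_\WW=Mx+\eps h^\eps_\WW$, where $h^\eps_\WW=M\sum g_{U_\ell}(y_{\ell-1})$. By dominated convergence, the $\WW$-derivative of $h^\eps_\WW$ converges in $L^2$ to that of $h_\WW$, locally uniformly on $\Omega$. Even functions are orthogonal to linear ones. So, with $\rho=M-B$,
\begin{equation}\label{eq:grad}
\grad\F_\eps=DM^T\big(\rho+O(\eps^2)\big)+\eps^2\grad\widetilde G+o(\eps\|\rho\|+\eps^2).
\end{equation}
Near a compact subset of $\Sigma_0$, trajectories therefore satisfy $\frac{d}{dt}\|\rho\|\le-c_1\|\rho\|+C_1\eps^2$, with $c_1>0$, and have speed $O(\|\rho\|+\eps^2)$.

On bounded sets, $\F_\eps-\F_0$ has Lipschitz constant $O(\eps)$. Given $\delta>0$, Gronwall's inequality shows that for small $\eps$ the trajectory comes within $\delta$ of $Z(0)$ at a fixed time. After a further time $O(\log(1/\eps))$, during which it moves by $O(\delta)+o(1)$, we have $\rho=O(\eps^2)$.

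From then on the trajectories are uniformly Lipschitz in the slow time $s=\eps^2t$, while they remain near a compact piece of $Z$. Any limit as $\eps\to0$ lies in $\Sigma_0$, and it starts at $Z(0)$ because $\delta$ is arbitrary. Projecting \eqref{eq:grad} on $\ker DM$ removes the first term, so the limit is a gradient trajectory of $G$. Since $G$ is $C^2$, the limit is $Z$, on every bounded interval of slow time.

Choose $s>0$ with $Z(s)\in\Gamma\N_\pi$ and $G(Z(s))<\beta$. For small $\eps$, at time $s/\eps^2$ the trajectory lies in $\Gamma\N_\pi$, and $\F_\eps=\eps^2(G(Z(s))+o(1))<\beta\eps^2$. Now apply Proposition~\ref{prop:wells}(2,3).
\end{proof}

\section{Asymptotics in $k$}\label{sec:asym}
From now on $x$ is Gaussian, $m=k$, and $V_1,\dots,V_L,B$ are orthogonal. Replacing $W_{L+1}$ by $B^{-1}W_{L+1}$, we may assume $B=I$. The maps $g_{V_j}$ are $1$-Lipschitz, so Lemma~\ref{lem:near} gives
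\begin{equation}\label{eq:upper}
\F(\VV^\pi)\le C\eps^4k,\qquad C=2L^24^L .
\end{equation}

\subsection{Incoherent targets}
Let $\tau=k^{-1}\tr$, and let $\D_j$ be the algebra of matrices $V_j^TDV_j$ with $D$ diagonal. Define $\mu=\mu(\VV)$ to be the least number such that
\begin{enumerate}
\item[(a)] $|\langle v,v'\rangle|\le\mu$ for $v\in V_i$, $v'\in V_j$, $i\ne j$;
\item[(b)] $|\tau(b_1\cdots b_p)|\le\mu$ whenever $p\le4$, $b_i\in\D_{j_i}$, $j_i\ne j_{i+1}$, $\tau(b_i)=0$ and $\|b_i\|_\op\le1$.
\end{enumerate}
Note that $\mu\ge k^{-1/2}$. The only property of Haar targets that we need is the following.

\begin{lemma}\label{lem:haar}
For Haar targets, $\mu\to0$ in probability as $k\to\infty$.
\end{lemma}
\begin{proof}
For (a), use $\PP(|\langle v,v'\rangle|>t)\le2e^{-kt^2/2}$ and a union bound.

For (b), first fix the diagonal matrices defining the $b_i$. Independent Haar orthogonal conjugates of bounded deterministic families with limiting distributions are asymptotically free \cite{CS}. So $\E\tau(b_1\cdots b_p)\to0$. The convergence is uniform in the diagonal matrices, as one sees by passing to subsequences.

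Changing the sign of a row of $V_j$ does not change $b_i$, so we may take $V_j\in\mathrm{SO}(k)$. A $K$-Lipschitz function on $\mathrm{SO}(k)^L$ deviates from its mean by $t$ with probability at most $2e^{-c_1kt^2/K^2}$, for an absolute constant $c_1>0$ \cite[Theorem 5.17]{Me}. Here $K\le8/\sqrt k$. Finish with a union bound over a $t$-net of the diagonal matrices, which has at most $(3/t)^{4k}$ points.
\end{proof}

An \emph{admissible sequence} is a sequence of data $(k,n,\eps,\VV,\WW)$ with $L$ fixed, $k\le n\le2k$, $0<\eps\to0$ and $\mu\to0$. All limits below are taken along such a sequence, and limits of random quantities are in probability. A sequence of matrices is \emph{bounded} if its operator norms have a deterministic bound.

For a row $v$ of one of the $V_j$, put $\xi_v(x)=\sgn(vx)$, and define
\[
s_j(x)=\sum_{v\in V_j}\xi_v(x)\,v^Tv\in\D_j,\qquad T(x)=(I+\eps s_L(x))\cdots(I+\eps s_1(x)).
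\]
For fixed $j$, the $\xi_v$ with $v\in V_j$ are independent uniform signs. Hence
\begin{equation}\label{eq:centre}
\tau(s_j(x)a)\to0\quad\text{if $a\in\D_j$ is bounded and independent of $x$.}
\end{equation}
Suppose that $a\in\D_i$, $b\in\D_j$, $a'\in\D_{i'}$, $b'\in\D_{j'}$ are bounded, with normalized traces tending to $0$, and that $i\ne j$, $i'\ne j'$. Then
\begin{equation}\label{eq:free}
\tau(abb'a')=\delta_{ii'}\delta_{jj'}\,\tau(aa')\,\tau(bb')+o(1).
\end{equation}
This is (b) if $j\ne j'$. If $j=j'$, split $bb'$ into its scalar and traceless parts. No independence is needed in \eqref{eq:free}, because (b) is uniform.

\subsection{From the loss to the Jacobian}
Let $\varsigma_1\ge\varsigma_2\ge\cdots$ denote singular values. For a sequence of random matrices $X$, of size at most $2k$, and a sequence of numbers $a>0$, we write
\begin{itemize}
\item[---] $X=o_*(a)$ if $\varsigma_{\lceil\delta k\rceil}(X)/a\to0$ for every $\delta\in(0,1)$;
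\item[---] $X=O_*(a)$ if for every $\delta\in(0,1)$ there is a $K$ such that $\limsup\PP(\varsigma_{\lceil\delta k\rceil}(X)>Ka)\le\delta$.
\end{itemize}
These are convergence and boundedness in measure, as in \cite{FK}. The usual rules for sums and products of $O$ and $o$ terms hold, by the inequalities
\[
\varsigma_{i+j-1}(X+Y)\le\varsigma_i(X)+\varsigma_j(Y),\qquad\varsigma_{i+j-1}(XY)\le\varsigma_i(X)\varsigma_j(Y).
\]
We use four further facts, all immediate from the definitions.
\begin{itemize}
\item[---] A matrix of rank $o(k)$ is $o_*(a)$ for every $a$, however large its norm.
\item[---] If $\|X\|^2=O(k)$, then $X=O_*(1)$.
\item[---] If $\E\|X\|^2$ or $\E\|X\|_1$ is $o(k)$, then $X=o_*(1)$.
\item[---] If $X$ is bounded and $o_*(1)$, then $\E\|X\|^2=o(k)$.
\end{itemize}

\begin{lemma}\label{lem:jac}
If $\F(\WW)=o(a^2k)$ along an admissible sequence, then $J(x)=T(x)+o_*(a)$.
\end{lemma}
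\begin{proof}
Choose $t>0$ with $t=o(a)$ and $2\F\le t^2k$. The gates of the two nets divide $\R^k$ into at most $2^{3Lk}$ cells. On each cell $f_\WW-f_\VV$ is given by a constant matrix $H=J-J_\VV$, where $J_\VV$ is the matrix \eqref{eq:jac} of the target.

Fix $\delta\in(0,1)$ and put $r=\lceil\delta k\rceil$. By Markov's inequality, $\|Hx\|^2\le2t^2k/\delta$ with probability at least $1-\delta/2$. On a cell where $\varsigma_r(H)>Kt$, this inequality confines an $r$-dimensional orthogonal projection of $x$ to a ball of radius $\sqrt{2r}/(\delta K)$. Bounding the Gaussian density by its maximum, such a ball has measure at most $(\sqrt{2e}/(\delta K))^r$. For large $K=K(\delta,L)$, the sum over all cells is at most $\delta/2$. Hence $H=O_*(t)=o_*(a)$.

It remains to compare $J_\VV$ with $T$. The gate of the target neuron $v\in V_j$ is $\sgn(vy_{j-1})$, and $\|y_{j-1}-x\|\le2^L\eps\|x\|$. It differs from $\xi_v(x)$ only if $|vx|\le\sqrt\eps$ or $|v(y_{j-1}-x)|\ge\sqrt\eps$. The expected number of such neurons is $O(\sqrt\eps\,k)$. So $J_\VV-T$ has rank $o(k)$.
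\end{proof}

\section{Two hidden layers}\label{sec:two}
Let $L=2$. Obtain $x'$ by resampling $x$ given $S_1(x)$, the gates of the first layer of the student. For $j=1,2$, set
\[
d_j=s_j(x)-s_j(x'),\qquad\phi_j(\WW)=\tfrac14\E\,\tau(d_j^2).
\]
Thus $\phi_j$ is the expected fraction of the signs of $V_jx$ that change under resampling. It is small when the first layer of the student determines these signs. Summing over the cells $A$ on which $S_1$ is constant, and omitting null cells,
\[
\phi_j=\frac12-\frac1{2k}\sum_A\frac{\|\E[1_A\sgn(V_jx)]\|^2}{\PP(A)} .
\]
Each term of the sum is at most $k\PP(A)$. Hence $\phi_j$ is continuous wherever $W_1$ has no zero row.

We show that the sign of $\phi_1-\phi_2$ cannot change while the loss is small. First, one layer has too few gates to determine both sign vectors.

\begin{lemma}\label{lem:entropy}
There is an absolute constant $\kappa>0$ such that $\phi_1+\phi_2\ge\kappa/2$ whenever $n\le(1+\kappa)k$ and $\mu$ is small enough.
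\end{lemma}
\begin{proof}
Fix $\zeta_1,\zeta_2\in\{\pm1\}^k$ and condition on $\sgn(V_1x)=\zeta_1$. Then $x=V_1^T\mathrm{diag}(\zeta_1)|z|$, with $z$ standard Gaussian. For $v\in V_2$, the variable $vx$ is a linear combination of the $|z_i|$ with coefficients of size at most $\mu$. Its variance is $1-2/\pi$, and the squares of the means add up to $2k/\pi$. So at least half of the means lie in $[-2,2]$. For these $v$ and small $\mu$, the Berry--Esseen theorem gives $\PP(\pm vx\ge1)\ge c_0$, for both signs and an absolute constant $c_0>0$.

The function $\sum_{v\in V_2}\min\{1,[-\zeta_{2,v}\,vx]_+\}$ is a lower bound for the Hamming distance from $\sgn(V_2x)$ to $\zeta_2$. It has mean at least $c_0k/2$ and is $\sqrt k$-Lipschitz in $z$. By Gaussian concentration, the distance is at most $c_0k/4$ with conditional probability at most $e^{-c_0^2k/32}$.

Now sum over a Hamming ball of vectors $\zeta_1$. If $\kappa$ is small, the probability that $\sgn(V_1x)$ and $\sgn(V_2x)$ are both within distance $\kappa k$ of prescribed vectors is at most $2^{-(1+2\kappa)k}$. Since $S_1$ takes at most $2^n$ values, Lemma~\ref{lem:resample} shows that both sign vectors move by at most $\kappa k$ with probability at most $2^{-\kappa k}$. For small $\mu$, and hence large $k$, this is at most $1/2$.
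\end{proof}

\begin{prop}\label{prop:two}
Consider an admissible sequence with $n=k+o(k)$.
\begin{enumerate}
\item If $\F=o(\eps^2k)$, then $\phi_1\phi_2\to0$.
\item If $\F=o(\eps^4k)$, then $\phi_1\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $a=\eps$ in case (1) and $a=\eps^2$ in case (2). By Lemma~\ref{lem:jac}, $J=T+o_*(a)$.

\emph{Step 1: an exact identity.} In the product \eqref{eq:jac}, keep only the first $k$ neurons of each hidden layer. This changes $J$ by rank $o(k)$. As $J=I+o_*(1)$, the three truncated weight matrices have rank $k-o(k)$. Make them invertible by changes of rank $o(k)$. We obtain
\[
\tilde J(x)=\tilde W_3D_2(x)\tilde W_2D_1(x)\tilde W_1=T(x)+o_*(a),
\]
where $D_\ell(x)$ is the truncation of $I+\eps S_\ell(x)$, and the gates are still those of $\WW$. All but $o(k)$ singular values of $\tilde J$ exceed $1/2$. So $\tilde J^{-1}=O_*(1)$, and
\[
\tilde J^{-1}-T^{-1}=\tilde J^{-1}(T-\tilde J)T^{-1}=o_*(a).
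\]
Since $D_1(x')=D_1(x)$, we have
\[
\tilde J(x)\tilde J(x')^{-1}=\tilde W_3\,D_2(x)D_2(x')^{-1}\,\tilde W_3^{-1}.
\]
Any two matrices of this form commute. Let $(y,y')$ be an independent copy of $(x,x')$, and put
\[
R(x,x')=T(x)T(x')^{-1}-I=\eps(d_1+d_2)+O(\eps^2),
\]
where the error is in operator norm. It follows that
\begin{equation}\label{eq:comm}
[R(x,x'),R(y,y')]=o_*(a\eps).
\end{equation}

\emph{Step 2: proof of (1).} Put $e_j=s_j(y)-s_j(y')$. By \eqref{eq:centre}, the normalized traces of $d_j$, $e_j$, $d_je_j$, $d_j^2e_j$ and $d_je_j^2$ tend to $0$. Dividing \eqref{eq:comm} by $\eps^2$ gives
\[
d_1e_2-e_2d_1+d_2e_1-e_1d_2=o_*(1).
\]
The left side is bounded. Multiply on the left by $e_2d_1$ and apply $\tau$. By \eqref{eq:free}, $\tau(d_1^2)\tau(e_2^2)\to0$. The two factors are bounded and independent, so $\phi_1\phi_2\to0$.

\emph{Step 3: proof of (2).} Suppose that $\phi_1$ is bounded away from $0$ along a subsequence. By (1), $\phi_2\to0$, so $d_2$ has rank $o(k)$. Write $d=d_1$, $e=e_1$ and $\tilde d=d(I+\eps s_1(x'))^{-1}\in\D_1$. Up to an error of rank $o(k)$,
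\begin{align*}
R(x,x')&=\eps\,(I+\eps s_2(x))\,\tilde d\,(I+\eps s_2(x))^{-1}\\
&=\eps\tilde d+\eps^2[s_2(x),d]+O(\eps^3).
\end{align*}
The same holds for $(y,y')$. The algebra $\D_1$ is commutative, so dividing \eqref{eq:comm} by $\eps^3$ gives, with $b=s_2(x)-s_2(y)$,
\[
[[b,d],e]=bde-dbe-ebd+deb=o_*(1).
\]
Multiply on the left by $deb$ and apply $\tau$. After a cyclic rotation, the last three terms are the alternating words $(de^2)bdb$, $(d^2e)beb$ and $(de)b(de)b$. Their traces tend to $0$ by (b). So \eqref{eq:free} gives $\tau(b^2)\tau(d^2e^2)\to0$. But $\tau(b^2)\to2$, and by independence
\[
\E\,\tau(d^2e^2)=\tau\big((\E d^2)^2\big)\ge(4\phi_1)^2 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
There is a $c>0$ such that, whenever $\mu$, $\eps$ and $n/k-1$ are at most $c$,
\[
\F<c\eps^2k\ \Longrightarrow\ \phi_1\ne\phi_2,\qquad\quad\F<c\eps^4k\ \Longrightarrow\ \phi_1<\phi_2 .
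\]
Otherwise, letting $c\to0$ would give an admissible sequence that contradicts Lemma~\ref{lem:entropy} or Proposition~\ref{prop:two}. By Lemma~\ref{lem:haar}, $\mu\le c$ with probability tending to $1$. Choose $\eps_0\le c$ with $(C+c)\eps_0^2<c$. Then (1) follows from \eqref{eq:upper}.

Let $\mathcal C$ be the component in (2), and let $\mathcal C'$ be the subset where $W_1$ has no zero row. It is obtained from a connected open set by removing finitely many subspaces of codimension $k\ge2$. So $\mathcal C'$ is connected and dense in $\mathcal C$, and $\phi_1-\phi_2$ has constant sign on $\mathcal C'$.

Give the padding neurons in the first layer of $\VV^\pi$ non-zero incoming weights. Their outgoing weights are zero, so we obtain a point of $\mathcal C'$. Its first layer contains the rows of $V_2$, and so $\phi_2=0$. Hence $\phi_2<\phi_1$ on $\mathcal C'$, and $\F\ge c\eps^4k$ there. Statement (2) follows by continuity.

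For (3), the coercive function $\F+\gamma\|\WW\|^2$ attains a minimum on the closure of $\mathcal C$. Its value at $\VV^\pi$ is at most $(C+c)\eps^4k<c\eps^2k$, so the minimum lies in $\mathcal C$. By (2) the minimum value exceeds $3\gamma k$, which is the value at $\VV$.
\end{proof}

\section{Arbitrary depth and over-specification}\label{sec:deep}
We now prove Theorem~\ref{thm:deep}. For $L>2$ the counting in Lemma~\ref{lem:entropy} is not available, and we use the bound on the norm in its place.

\subsection{Students of nearly minimal norm}
\begin{lemma}\label{lem:bal}
Consider an admissible sequence with $\F=o(k)$ and $\|\WW\|^2=O(k)$. Then $\|\WW\|^2\ge(L+1)k-o(k)$. If also $\|\WW\|^2\le(L+1)k+o(k)$, there are $n\times k$ matrices $Q_1,\dots,Q_L$ with $Q_\ell^TQ_\ell=I$ such that, setting $Q_0=Q_{L+1}=I$,
\[
W_\ell=Q_\ell Q_{\ell-1}^T+o_*(1),\qquad1\le\ell\le L+1 .
\]
\end{lemma}
\begin{proof}
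Each $W_\ell$ is $O_*(1)$, so $J=M+O_*(\eps)$. Lemma~\ref{lem:jac} gives $M=I+o_*(1)$. Hence there is a subspace $E_0$, of dimension $k-o(k)$, on which $M-I$ has operator norm $o(1)$. Put $E_\ell=W_\ell E_{\ell-1}$. The maps $W_\ell:E_{\ell-1}\to E_\ell$ are isomorphisms, and the product of all their singular values is $e^{o(k)}$.

Let $O_\ell$ be the polar factor of the $\ell$th map, extended by zero on $E_{\ell-1}^\perp$. Apply the inequality $t^2\ge1+2\log t+(t-1)^2$ to each singular value. We obtain
\[
\|\WW\|^2\ge(L+1)k-o(k)+\sum_\ell\|W_\ell-O_\ell\|^2 .
\]
This proves the first statement, and under the extra hypothesis it gives $W_\ell=O_\ell+o_*(1)$.

For $\ell\le L$, extend $O_\ell\cdots O_1$ from $E_0$ to an isometry $Q_\ell:\R^k\to\R^n$. Then $O_\ell-Q_\ell Q_{\ell-1}^T$ has rank $o(k)$. Finally, $O_{L+1}Q_L=M+o_*(1)=I+o_*(1)$, and $O_{L+1}=O_{L+1}Q_LQ_L^T$.
\end{proof}

In the situation of the second statement, put $t_\ell(x)=Q_\ell^TS_\ell(x)Q_\ell$. Expanding \eqref{eq:jac} in powers of $\eps$ gives
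\begin{equation}\label{eq:exp}
J=M+\eps X+\eps^2\sum_{\ell<\ell'}t_{\ell'}t_\ell+o_*(\eps^2),\qquad X=\sum_\ell t_\ell+o_*(1).
\end{equation}
Here $X(x)$ is \emph{exactly} linear in the gates of the student.

\subsection{First order: each layer copies one layer of the target}
We need a continuous record of which target layer is copied. Let $\widehat U_\ell$ be obtained from $U_\ell$ by replacing each singular value $t$ by $\min\{t,1\}$. Define
\[
P_{\ell j}(\WW)=\frac1k\sum_{u\in\widehat U_\ell}\omega_j(u),\qquad\omega_j(u)=\|u\|^{-2}\sum_{v\in V_j}\langle u,v\rangle^4 ,
\]
with $\omega_j(0)=0$. Since $\|\grad\omega_j(u)\|\le6\|u\|$, the $L\times L$ matrix $P(\WW)$ is continuous in $\WW$. Moreover it changes by $o(1)$ if each $\widehat U_\ell$ is changed by $o(\sqrt k)$ in Frobenius norm. Let $\Pi_\pi$ be the permutation matrix with ones at $(\ell,\pi(\ell))$. Then $P(\VV^\pi)=\Pi_\pi+O(\mu^2)$.

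\begin{prop}\label{prop:match}
Consider an admissible sequence with
\[
n\le(2-\eta)k,\qquad\|\WW\|^2\le(L+1)k+o(k),\qquad\F=o(\eps^2k).
\]
Along a subsequence, there is a $\pi\in S_L$ such that $P(\WW)\to\Pi_\pi$ and $t_\ell=s_{\pi(\ell)}+o_*(1)$ for all $\ell$.
\end{prop}
\begin{proof}
Put $Y=\sum s_j$ and $Z=\sum t_\ell-Y$. By Lemma~\ref{lem:jac} and \eqref{eq:exp}, $Z(x)-Z(y)=o_*(1)$ for independent inputs $x,y$. As $Z$ is bounded,
\begin{equation}\label{eq:var}
\E\|Z-\E Z\|^2=o(k).
\end{equation}

\emph{Step 1: matching neurons.} Index the $Ln$ student neurons by $i$. Let $\chi_i(x)$ be the gate of neuron $i$, and write the corresponding row of $Q_\ell$ as $\sqrt{w_i}\,u_i$, with $\|u_i\|=1$. Then $\sum w_i=Lk$. We have $\E Y=0$ and $\E\tau(Y^2)\to L$. Pairing $Z$ with $Y$ and using \eqref{eq:var} therefore gives
\begin{equation}\label{eq:cert}
\sum_iw_i\,\E\big[\chi_i\,u_iYu_i^T\big]=Lk+o(k).
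\end{equation}

For a unit row $u$, put $p_v=\langle u,v\rangle^2$ and $p=\max_vp_v$, where $v$ runs over all $Lk$ rows of the $V_j$. Then $\sum p_v=L$. At most $L/\sqrt\mu$ rows have $p_v>\sqrt\mu$. By (a), their Gram matrix has operator norm at most $1+L\sqrt\mu$, and this bounds the sum of their $p_v$. Hence $\sum p_v^2\le p+2L\sqrt\mu$. For $v\ne v'$ we have $|\E\xi_v\xi_{v'}|=\frac2\pi|\arcsin\langle v,v'\rangle|\le\mu$. Since $uYu^T=\sum p_v\xi_v$, it follows that, uniformly in $u$ and $v$,
\begin{equation}\label{eq:l4}
\E(uYu^T)^2\le p+o(1),\qquad\E(vYv^T-\xi_v)^2=o(1).
\end{equation}

Let $v_i$ be a row that maximizes $|\langle u_i,v\rangle|$. By \eqref{eq:cert} and the first estimate in \eqref{eq:l4},
\[
\sum_iw_i\big(1-|\langle u_i,v_i\rangle|\big)=o(k).
\]
By Cauchy--Schwarz, $\sum w_i\|u_i^Tu_i-v_i^Tv_i\|_1=o(k)$. So we may replace $u_i$ by $v_i$ in \eqref{eq:cert}. The second estimate in \eqref{eq:l4} then gives $\sum w_i\PP(\chi_i\ne\xi_{v_i})=o(k)$.

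Let $\alpha_{\ell v}$ be the sum of the $w_i$ over the neurons of layer $\ell$ with $v_i=v$. We have shown that
\begin{gather*}
\Big\|I-\sum_v\alpha_{\ell v}v^Tv\Big\|_1=o(k),\qquad\E\Big\|t_\ell-\sum_v\alpha_{\ell v}\xi_vv^Tv\Big\|_1=o(k),\\
P_{\ell j}=\frac1k\sum_{v\in V_j}\alpha_{\ell v}+o(1).
\end{gather*}
For the last relation, note that $U_\ell=Q_\ell+o_*(1)$. So $\widehat U_\ell-Q_\ell$ is bounded and $o_*(1)$, and has Frobenius norm $o(\sqrt k)$.

\emph{Step 2: matching layers.} Fix $\ell$. The absolute values of the diagonal entries of a matrix, in any orthonormal basis, add up to at most its trace norm. Applying this to the first relation, in each basis $V_j$, gives $\sum_v[\alpha_{\ell v}-1]_+=o(k)$. Put
\[
b_j=\sum_{v\in V_j}\min\{\alpha_{\ell v},1\}\,v^Tv\in\D_j .
\]
Then $\sum_jb_j-I$ is bounded and $o_*(1)$. By (b),
\[
\tau\Big(\big(\textstyle\sum_jb_j-I\big)^2\Big)=\big(\textstyle\sum_j\tau(b_j)-1\big)^2+\sum_j\tau\big((b_j-\tau(b_j)I)^2\big)+o(1).
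\]
The left side tends to $0$. Consequently
\[
\sum_jP_{\ell j}\to1,\qquad\sum_{v\in V_j}|\alpha_{\ell v}-P_{\ell j}|=o(k),\qquad t_\ell=\sum_jP_{\ell j}s_j+o_*(1).
\]

Pass to a subsequence along which $P$ converges. If $\lim P_{\ell j}>0$, then all but $o(k)$ rows of $V_j$ are matched by a neuron of layer $\ell$. As $n\le(2-\eta)k$, this happens for exactly one index $j=\pi(\ell)$. Hence $Z=\sum_j(|\pi^{-1}(j)|-1)s_j+o_*(1)$. The $s_j$ have mean zero and $\E\tau(s_is_j)\to\delta_{ij}$, so \eqref{eq:var} forces $\pi$ to be a bijection.
\end{proof}

\subsection{Second order: the cost of a wrong order}
The student may have nearly $k$ spare neurons in each layer. We must show that they cannot cancel the second order error. To do so we add the Jacobians at many inputs, chosen so that all first order terms cancel exactly.

\begin{prop}\label{prop:order}
In Proposition~\ref{prop:match}, if $\F=o(\eps^4k)$, then $\pi=e$.
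\end{prop}
\begin{proof}
Let $\theta(x)\in\{\pm1\}^{L(n+k)}$ list the gates $\chi_i(x)$ and the signs $\xi_v(x)$. By Lemma~\ref{lem:jac} and \eqref{eq:exp},
\[
A(\theta(x))+\eps^2\Psi(x)=o_*(\eps^2),
\]
where $A=M-I+\eps(X-Y)$ is an affine function of $\theta$, and
\[
\Psi=\sum_{\ell<\ell'}s_{\pi(\ell')}s_{\pi(\ell)}-\sum_{i<j}s_js_i .
\]
Suppose $\pi\ne e$. Then there are indices $i<j$ such that the word $s_js_i$ has coefficient $-1$ in $\Psi$.

Fix an integer $N$ with $N/16>3L\log(N+1)$. Let $x_1,\dots,x_N$ be independent inputs. Obtain $(x_1',\dots,x_N')$ by resampling this tuple given $\sum_a\theta(x_a)$. That statistic takes at most $(N+1)^{3Lk}$ values. The affine terms cancel, and so
\[
\sum_a\Psi(x_a)-\sum_a\Psi(x_a')=o_*(1).
\]

Write $q_h(x,y)=\tau(s_h(x)s_h(y))$. Then $q_h(x,x)=1$, and $q_h(x,y)\to0$ if $x,y$ are independent. Multiply the last display on the left by $s_i(x_b)s_j(x_b)$ and apply $\tau$. By \eqref{eq:free},
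\[
\sum_aq_i(x_b,x_a')\,q_j(x_b,x_a')\to1,\qquad1\le b\le N .
\]
For $h\in\{i,j\}$, let $H_h$ be the $N\times k$ matrix with rows $k^{-1/2}\sgn(V_hx_a')^T$. The $x_a'$ are independent, so $H_hH_h^T\to I$. Hence the following event $\mathcal E$ has probability tending to $1$: both matrices satisfy $\|H_h\|_\op^2\le2$, and for every $b$ there is an $h\in\{i,j\}$ with
\[
\|H_h\sgn(V_hx_b)\|^2\ge k/2 .
\]

On the other hand, fix an $N\times k$ matrix $H$ with $\|H\|_\op^2\le2$. Let $\zeta$ be uniform on $\{\pm1\}^k$, and let $z$ be an independent standard Gaussian vector in $\R^N$. Then
\[
\E e^{\|H\zeta\|^2/8}=\E e^{\langle z,H\zeta\rangle/2}\le\E e^{\|H^Tz\|^2/8}\le\E e^{\|z\|^2/4}=2^{N/2}.
\]
So $\PP(\|H\zeta\|^2\ge k/2)\le2^{N/2}e^{-k/16}$. Lemma~\ref{lem:resample} now gives
\[
\PP(\mathcal E)\le(N+1)^{3Lk}\big(2^{1+N/2}e^{-k/16}\big)^N\to0 ,
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}
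(1) Let $\mathcal S_\pi$ be the set of $\WW\in\mathcal S$ such that every entry of $P(\WW)-\Pi_\pi$ has size at most $1/4$. These sets are compact and disjoint. For a small enough $c$, and all $\mu,\eps\le c$, they cover $\mathcal S$, and $\F\ge c\eps^4k$ on $\mathcal S_\pi$ for $\pi\ne e$. Otherwise, letting $c\to0$ would give an admissible sequence that contradicts Proposition~\ref{prop:match} or Proposition~\ref{prop:order}. If $\eps$ and $\mu$ are small, then $\VV^\pi\in\mathcal S_\pi$, and \eqref{eq:upper} gives the upper bound. By Lemma~\ref{lem:haar}, $\mu$ is as small as required with probability tending to $1$.

(2) Let $\Lambda\ge\Lambda_0=(C+1)/c$ and $\Phi=\F+\Lambda\eps^4\|\WW\|^2$. For small $\eps$, the sublevel set
\[
\mathcal K=\{\Phi\le(C+1+\Lambda(L+1))\,\eps^4k\}
\]
is contained in $\mathcal S$. The defining inequality is strict at $\VV^\pi$. A minimizer of $\Phi$ on $\mathcal K\cap\mathcal S_\pi$ is therefore interior to $\mathcal K$. It is at positive distance from the other sets $\mathcal S_{\pi'}$, so it is a local minimum of $\Phi$.

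By the first statement of Lemma~\ref{lem:bal}, $\|\WW\|^2\ge(L+1-c/(2\Lambda))k$ on $\mathcal S$ when $\eps$ and $\mu$ are small. For $\pi\ne e$ it follows that $\Phi\ge\Phi(\VV)+c\eps^4k/2$ on $\mathcal S_\pi$.

(3) Given $n\times k$ matrices with $Q_\ell^TQ_\ell=I$, and $Q_0=Q_{L+1}=I$, the net $W_\ell=Q_\ell Q_{\ell-1}^T$ has $\|\WW\|^2=(L+1)k$. It computes the composition of the maps $I+\eps g_\ell$, where $g_\ell(y)=Q_\ell^T|Q_\ell y|$ is $1$-Lipschitz. For $t\in[0,1]$, follow the two paths
\[
Q_\ell=\begin{pmatrix}\sqrt{1-t}\,V_{\pi(\ell)}\\ \sqrt t\,V_\ell\\0\end{pmatrix},\qquad\text{then}\qquad Q_\ell=\begin{pmatrix}\sqrt t\,V_\ell\\ \sqrt{1-t}\,V_\ell\\0\end{pmatrix}.
\]
Together they join $\VV^\pi$ to $\VV$, and $\sum g_\ell=\sum g_{V_\ell}$ along both. Lemma~\ref{lem:near} gives $\F\le C\eps^4k$. \qed

\section{Discussion}
\subsection{Contributions to machine learning}
The benign landscape of deep linear nets does not survive a small leaky nonlinearity, even for a generic realizable target and unlimited data. Making teacher and student wide together does not remove the obstruction. The relative loss of the families in \cite{AF} is $O(1/k)$, whereas the relative loss of a wrong order stays of size $\eps^4$.

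Veit, Wilber \& Belongie \cite{VWB} observed that trained residual nets tolerate some reordering of their blocks. Proposition~\ref{prop:res} shows that, near the identity, this tolerance is itself a source of spurious minima. There are no bad critical points near the identity if the blocks are linear \cite{HM}, or if they range over all functions \cite{BEL}. At finite width, however, interaction between the layers is enough to trap a descent method.

\subsection{Contributions to bifurcation theory and dynamics}
In \cite{AF}, the spurious minima are organized by a symmetry of the target. A generic target has no such symmetry, and here the group $S_L$ acts only after blowing up. The minima come from forced symmetry breaking: one $S_L$-orbit of global minima of $G$ splits into a global minimum and $L!-1$ spurious ones. Theorem~\ref{thm:flow} shows that, on the event $\mathcal B$, the flow chooses among them before the terms that distinguish them have any effect.

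Several questions remain open. Our results for nets without skip connections require $\eps$ to be small, and we do not know whether the minima continue to the ReLU value $\eps=1$. We also do not know whether the bound on the norm in Theorem~\ref{thm:deep}(1) can be dropped when $L\ge3$ and $n=k$, as it can for $L=2$. Finally, Theorem~\ref{thm:flow} is conditional on $\mathcal B$, and it would be useful to know how $\PP(\mathcal B)$ depends on $k$ and $L$.

\end{document}
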